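\documentclass[10pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Net}{\mathsf{A}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\AEnt}{\bar{\Gamma}^*}
\newcommand{\con}{\operatorname{con}}
\newcommand{\Ing}{\operatorname{Ing}}
\newcommand{\In}{\operatorname{In}}

\begin{document}

\title{On Multi-source Networks of Size Six: The Threshold for Non-Shannon Inequalities, Nonlinear Codes, and Non-polyhedral Rate Regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The rate regions of acyclic hyperedge networks with $K$ sources and $L$ hyperedges are considered. It was established by Li, Weber, and Walsh, through exhaustive computation, that the Shannon outer bound is tight and is attained by linear codes for every minimal network of size $K+L\le5$. Here that result is shown to be best possible. A minimal network with three sources and three hyperedges is presented, and its rate region is expressed exactly through the almost entropic cone on four variables. For this one network it is proved that the Shannon outer bound is not tight, that linear codes are insufficient, that the closure in the entropic formula for the rate region cannot be removed, and that the rate region is not semialgebraic, hence not polyhedral. Given the earlier computation, six is therefore the least size at which any of these four phenomena occurs in a minimal network. The first two are then exhibited for every $(K,L)$ with $K\ge2$, $L\ge1$, and $K+L\ge6$, except for $(2,4)$ and $(5,1)$, which are left open.
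\end{abstract}

\section{Introduction}

The rate region of an acyclic network under network coding is known only implicitly. Yan, Yeung, and Zhang \cite{YYZ} described it in terms of entropic vectors, and Li, Weber, and Walsh \cite{LWW} carried the description over to networks with hyperedges. The latter authors then listed all $744{,}119$ inequivalent minimal networks with at most five variables, a variable being a source or a hyperedge, and solved each of them by computer. In every case Shannon inequalities gave the converse and linear codes gave achievability. In particular, every region was polyhedral, and the closure in the general formula, whose necessity they left as a question, made no difference.

This behavior is known to end somewhere. Dougherty, Freiling, and Zeger constructed a network on which linear codes fall short \cite{DFZ05} and one whose capacity no single code attains \cite{DFZ06}. They also showed that the V\'amos network, which has eight variables, needs non-Shannon inequalities \cite{DFZ07}. Unicast index coding problems that need such inequalities were found with eleven messages by Sun and Jafar \cite{SJ} and with nine by Liu and Sadeghi \cite{LS}. Chan and Grant \cite{CG08,CGmission} encoded entropy functions in networks and deduced that rate regions need not be polyhedral. None of these examples has fewer than eight variables, so they leave open how far the conclusion of \cite{LWW} extends.

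We show that it fails at the very next size, and in all four respects at once. After fixing the model in \S\ref{sec:model} and preparing two operations on polymatroids in \S\ref{sec:ops}, we define in \S\ref{sec:net} a network with three sources and three hyperedges, and we describe its rate region exactly using only four variables. The difficulty with so few variables is that a violation of Ingleton's inequality involves five dependent pairs, and the usual constructions spend extra variables to force those dependencies. Our network forces all five with a single source, which each of the five pairs must decode. In matroid language, it comes from a free coextension of the V\'amos configuration \cite{Oxley}.

The consequences are drawn in \S\ref{sec:results}. Let one source have rate $\sigma$, and let all other rates and capacities be one. Linear codes then require $\sigma\le2/5$, nonlinear codes reach $2/(3\log_23)>0.42$, no code exceeds $5/11$, and the Shannon bound allows $1/2$. We also give an integer rate vector that the entropic formula misses once its closure is removed, and we prove that the region is not semialgebraic. The four-variable distributions behind these statements are not ours. They are adapted from the min--max distribution used by Mat\'u\v{s} \cite{Matus07b}, an example of Kaced and Romashchenko \cite{KR}, and a family that Csirmaz \cite{Csirmaz26} gave in his account of Takahashi's theorem that the almost entropic cone is not semialgebraic. What is new is that all of them can be detected in the rate region of one network of the least possible size.

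In \S\ref{sec:sizes} we treat the numbers $K$ of sources and $L$ of hyperedges separately. Apart from the pairs $(2,4)$ and $(5,1)$, we determine all $(K,L)$ for which the Shannon bound is always tight, and all for which linear codes always suffice. One of the networks used is a groupcast index coding problem with six messages. Open problems are collected in \S\ref{sec:conc}.

\section{Background: Networks, Rate Regions, and Bounds}\label{sec:model}

We use the model of \cite{LWW}. A $(K,L)$ network is an acyclic hypergraph with $K$ independent uniform sources and $L$ hyperedges, which we simply call edges. Its \emph{size} is $N=K+L$. A source may be wired, at no cost, to any intermediate nodes and sinks. An edge $e$ carries a function of the set $\In(e)$ of variables entering its tail, and all of its heads receive the same message. A sink $t$ reads a set $\In(t)$ of variables and demands a set $\beta(t)$ of sources. We write it as $\In(t)\to\beta(t)$. \emph{Minimal} refers to conditions (C1)--(C14) of \cite[\S III]{LWW}, which exclude redundant sources, nodes, edges, and demands.

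A rate vector $w\ge0$ assigns a rate to each source and a capacity to each edge. The \emph{rate region} $\Reg_c(\Net)$ is the closure of the set of rate vectors achievable by block codes with vanishing error probability. Logarithms are to base two, unions are written by juxtaposition, and $w(V)=\sum_{v\in V}w_v$.

\subsection{Rate Region and Bounds}

A polymatroid is a monotone submodular set function $h$ with $h(\emptyset)=0$. We write $h(U|V)=h(UV)-h(V)$ and $I_h(U;V|W)=h(U|W)-h(U|VW)$. The function $h(\cdot|V)$ is the \emph{contraction} of $h$ by $V$. The polymatroids form the cone $\Gamma$. The entropy functions of finite-valued random vectors form the set $\Gamma^*$, with conic hull $\con\Gamma^*$ and closure $\AEnt$. The latter is a convex cone, whose members are called \emph{almost entropic}. The conic hull of the rank functions of subspace arrangements, over all finite fields, is $\Gamma^{\rm linear}$. A subscript, when present, is the size of the ground set.

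\begin{definition}
A polymatroid $h$ on the variables of $\Net$ \emph{solves $\Net$ at $w$} if
\begin{enumerate}
\item $h(s)=w_s$ for each source $s$, and $h(\mathcal S)=w(\mathcal S)$ for the set $\mathcal S$ of all sources;
\item $h(e|\In(e))=0$ and $h(e)\le w_e$ for each edge $e$;
\item $h(\beta(t)|\In(t))=0$ for each sink $t$.
\end{enumerate}
For a cone $\Kc$, let $\Reg_\Kc(\Net)$ be the set of $w$ at which some $h\in\Kc$ solves $\Net$. The cones $\Gamma$, $\con\Gamma^*$, and $\Gamma^{\rm linear}$ give the Shannon outer bound $\Reg_o$ and the inner bounds $\Reg_*$ and $\Reg_{\rm linear}$, respectively.
\end{definition}

Let $\mathcal L_{13}$ denote the source independence and encoding equations, $\mathcal L_{4'5}$ the capacity and decoding constraints, and $\operatorname{Proj}$ the projection onto rate vectors. The following is the result that we sharpen.

\begin{theorem}[{\cite[Thm.~1, Cor.~1, and \S V]{LWW}}]\label{thm:lww}
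Every network satisfies
\begin{equation}\label{eq:formula}
\Reg_c=\operatorname{Proj}\bigl(\overline{\con(\Gamma^*_N\cap\mathcal L_{13})}\cap\mathcal L_{4'5}\bigr),
\end{equation}
and the same expression without the closure equals $\Reg_*$. Consequently,
\[
\Reg_{\rm linear}\subseteq\Reg_*\subseteq\Reg_c\subseteq\Reg_{\AEnt}\subseteq\Reg_o .
\]
For minimal networks of size at most five, all of these regions coincide.
\end{theorem}

We call a network \emph{centralized} if it has one intermediate node, this node reads every source, and every sink reads at least one edge. For such networks one of the inclusions above is an equality. This is a case of the theorem of Chan and Grant on colocated sources \cite{CG14}. Because our sinks may also read sources, a proof is included in the Appendix.

\begin{lemma}\label{lem:central}
If $\Net$ is centralized, then $\Reg_c(\Net)=\Reg_{\AEnt}(\Net)$.
\end{lemma}

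\subsection{Inequalities on Four Variables}

Let $g$ be a polymatroid on $\{a,b,c,d\}$, and let $\Pc=\{ab,ac,ad,bc,bd\}$ consist of all pairs except $cd$. Define
\begin{align}
\Ing(g)&=\sum_{P\in\Pc}g(P)-g(a)-g(b)-g(cd)-g(abc)-g(abd),\label{eq:ing}\\
\delta(g)&=I_g(a;c|b)+I_g(b;c|a)+I_g(a;d|b)+I_g(b;d|a).
\end{align}
Equivalently, $\Ing(g)=I_g(a;b|c)+I_g(a;b|d)+I_g(c;d)-I_g(a;b)$. We use four known facts.
\begin{itemize}
\item[(I1)] (Ingleton \cite{Ingleton}) If $g\in\Gamma^{\rm linear}_4$, then $\Ing(g)\ge0$.
\item[(I2)] (Zhang and Yeung \cite{ZY}) If $g\in\AEnt_4$, then $\Ing(g)+I_g(a;b|c)+I_g(a;c|b)+I_g(b;c|a)\ge0$.
\item[(I3)] (Kaced and Romashchenko \cite[Thm.~1]{KR}) If $g\in\Gamma^*_4$ and $I_g(c;d|a)=g(a|cd)=0$, then $\Ing(g)\ge0$.
\item[(I4)] (Dougherty, Freiling, and Zeger \cite[Thm.~10]{DFZ11}) If $g\in\AEnt_4$ and $k\ge1$ is an integer, then
\[
(2^k-1)\Ing(g)+I_g(a;b|c)+k2^{k-1}\delta(g)\ge0 .
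\]
\end{itemize}
In (I4) we have weakened the original inequality by raising the coefficient of $I_g(a;d|b)+I_g(b;d|a)$ from $k2^{k-1}-2^k+1$ to $k2^{k-1}$; see \cite[Thm.~2]{Csirmaz26} for this indexing.

Let $\Gamma^{\Ing}$ be the cone of polymatroids for which \eqref{eq:ing} is nonnegative whenever $a,b,c,d$ are replaced by arbitrary subsets of the ground set. It is polyhedral and contains $\Gamma^{\rm linear}$. Its region $\Reg_{\Ing}$ is therefore closed, and
\begin{equation}\label{eq:lining}
\overline{\Reg_{\rm linear}}\subseteq\Reg_{\Ing}.
\end{equation}

\section{Extension Operations on Polymatroids}\label{sec:ops}

The four cones $\Gamma$, $\AEnt$, $\con\Gamma^*$, and $\Gamma^{\Ing}$ are closed under restriction, under contraction, and under adjoining an element \emph{parallel} to a subset $J$, that is, an element $z$ with $f(Vz)=f(VJ)$ for all $V$. For the two entropy cones, closure under contraction holds because a conditional entropy function is an average of entropy functions. For $\Gamma^{\Ing}$, it holds because the coefficients in \eqref{eq:ing} sum to zero.

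We need two further known properties. First, $\Gamma$ and $\AEnt$ are closed under convolution with nonnegative weights $w$,
\[
(f*w)(V)=\min_{W\subseteq V}\{f(W)+w(V\setminus W)\};
\]
see \cite{Lovasz} for $\Gamma$ and \cite[Thm.~2]{Matus07a} for $\AEnt$. Second, if $f\in\AEnt$ has ground set $\mathcal M$, then its \emph{tight part}
\[
V\mapsto f(V)-\sum_{i\in V}f(i|\mathcal M\setminus i)
\]
is in $\AEnt$ \cite[Thm.~1]{MC}. We write $r_J$ for the entropy function of one fair bit shared by the elements of $J$. Thus $r_J(V)=1$ if $V$ meets $J$, and $r_J(V)=0$ otherwise.

The first operation below is the principal extension \cite{Lovasz,MC}. The second is a weighted form of the free coextension of a matroid. For random variables, both amount to random binning.

\begin{lemma}\label{lem:ops}
Let $\Kc$ be $\Gamma$ or $\AEnt$, and let $f\in\Kc$ have ground set $\mathcal M$.
\begin{enumerate}
\item For $J\subseteq\mathcal M$ and $t\ge0$, the function $f$ has an extension in $\Kc$ by an element $z$ with
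\[
f(Vz)=\min\{f(VJ),\,f(V)+t\},\qquad V\subseteq\mathcal M .
\]
\item For $\rho\ge0$ and weights $w_i\ge f(i)$, there is $h\in\Kc$ on $\mathcal M\cup\{z\}$ with
\[
h(Vz)=\rho+f(V),\qquad h(V)=\min\{w(V),\,\rho+f(V)\},\qquad V\subseteq\mathcal M .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In a convolution, an element whose weight is at least its rank can always be kept in $W$, by subadditivity. For 1), adjoin $z$ parallel to $J$ and convolve, with weight $t$ on $z$ and large weights elsewhere.

For 2), adjoin $z$ with rank zero and add $\rho\,r_{\{z\}}$. For each $i\in\mathcal M$, adjoin $i'$ parallel to $\{i,z\}$. Convolve, with weight $w_i$ on $i'$ and large weights elsewhere. Finally, restrict to $z$ and the elements $i'$, and drop the primes. Since $w_i\ge f(i)$, the minimum of $f(W)+w(V\setminus W)$ over $W\subseteq V$ is attained at $W=V$. This gives $h(Vz)=\rho+f(V)$. In the minimum defining $h(V)$, the choice $W=\emptyset$ gives $w(V)$, and the best nonempty choice gives $\rho+f(V)$.
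\end{IEEEproof}

\section{A Network of Size Six}\label{sec:net}

\subsection{Definition and Main Theorem}

\begin{definition}
The centralized network $\Net_{3,3}$ has sources $A,S,T$, edges $B,C,D$, and the nine sinks
\begin{gather*}
AB\to S,\quad AC\to S,\quad AD\to S,\quad BC\to S,\quad BD\to S,\\
ABC\to T,\quad ABD\to T,\quad CDS\to AT,\quad BST\to A .
\end{gather*}
Its rate vectors are written $w=(w_A,w_S,w_T;\,w_B,w_C,w_D)$.
\end{definition}

This network is minimal. Every source is demanded, no sink reads a source that it demands, and distinct variables are read by distinct sets of sinks. The sinks have distinct inputs. Whenever the input of one sink lies inside that of another, the first demands $S$, which the second neither reads nor demands. The remaining conditions hold because the only intermediate node reads all the sources and reaches every sink.

\begin{theorem}\label{thm:main}
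The network $\Net_{3,3}$ has the following properties.
\begin{enumerate}
\item The Shannon outer bound is not tight: $\Reg_c\ne\Reg_o$.
\item Linear codes are insufficient, even with time sharing among different fields: $\overline{\Reg_{\rm linear}}\ne\Reg_c$.
\item The closure in \eqref{eq:formula} cannot be removed: $(79,41,48;\,82,65,65)\in\Reg_c\setminus\Reg_*$.
\item The region $\Reg_c$ is not semialgebraic. In particular, it is not polyhedral.
\end{enumerate}
\end{theorem}

The proof occupies the rest of this section and the next. Since $\Reg_o$ is always polyhedral, Theorem~\ref{thm:lww} rules out all four properties at smaller sizes.

\begin{corollary}
Six is the least size of a minimal network with $\Reg_c\ne\Reg_o$. It is also the least size of a minimal network with $\Reg_c\ne\Reg_{\rm linear}$, with $\Reg_c\ne\Reg_*$, with $\Reg_c$ not polyhedral, and with $\Reg_c$ not semialgebraic.
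\end{corollary}

\subsection{Rate Region}

We identify $a,b,c,d$ with $A,B,C,D$ when indexing rates, so that, for example, $w(ab)=w_A+w_B$.

\begin{definition}
A polymatroid $g$ on $\{a,b,c,d\}$ \emph{supports} $w$ if
\begin{gather}
g(a)=w_A\le g(b),\qquad g(cd)=g(abc)=g(abd)=g(abcd)=w_A+w_T,\label{eq:F1}\\
g(b)\le w_B,\qquad g(c)\le w_C,\qquad g(d)\le w_D,\label{eq:F2}\\
w_S+g(P)\le w(P)\quad\text{for all }P\in\Pc.\label{eq:F3}
\end{gather}
\end{definition}

\begin{theorem}\label{thm:region}
Let $\Kc$ be one of $\Gamma$, $\AEnt$, $\con\Gamma^*$, and $\Gamma^{\Ing}$. Every $w\in\Reg_\Kc(\Net_{3,3})$ is supported by some $g\in\Kc$. For $\Kc=\Gamma$ and $\Kc=\AEnt$ the converse also holds. In particular,
\[
\Reg_c(\Net_{3,3})=\{w\ge0:\ \text{some }g\in\AEnt_4\text{ supports }w\}.
\]
\end{theorem}
\begin{IEEEproof}
Put $\Omega=w_A+w_S+w_T$. Suppose that $h\in\Kc$ solves $\Net_{3,3}$ at $w$, and let $g\in\Kc$ be the restriction of $h(\cdot|S)$ to $A,B,C,D$. The full ground set has rank $\Omega$. Each of $ABC$, $ABD$, $CDS$, and $BST$ determines all three sources, and so it also has rank $\Omega$. The first three sets give the second part of \eqref{eq:F1}. The fourth gives $g(b)=h(BS)-w_S\ge\Omega-w_T-w_S=w_A$. Independence of the sources gives $g(a)=w_A$, and the capacity constraints give \eqref{eq:F2}. Finally, each $P\in\Pc$ determines $S$, so $w_S+g(P)=h(PS)=h(P)\le w(P)$.

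Conversely, let $\Kc$ be $\Gamma$ or $\AEnt$, and let $g\in\Kc$ support $w$. Apply Lemma~\ref{lem:ops}.2 to $g$ with weights $w_A,w_B,w_C,w_D$ and $\rho=w_S$, calling the new element $S$. The resulting function $h$ has total rank $\Omega$ and satisfies
\[
h(VS)=w_S+g(V),\qquad h(V)=\min\{w(V),\,w_S+g(V)\},\qquad V\subseteq ABCD .
\]
Adjoin $T$ by Lemma~\ref{lem:ops}.1 with $J=ABCDS$ and $t=w_T$. The total rank is still $\Omega$, and $h(v)\le w_v$ for all six variables. By \eqref{eq:F1},
\[
h(AST)=\min\{\Omega,\,w_S+g(a)+w_T\}=\Omega,\qquad h(BST)=\min\{\Omega,\,w_S+g(b)+w_T\}=\Omega .
\]
The first equation shows that $A,S,T$ are independent, have the prescribed rates, and determine the edges. The second satisfies the sink $BST\to A$. By \eqref{eq:F3}, $h(P)=h(PS)$ for $P\in\Pc$, which satisfies the five sinks demanding $S$. It follows that $h(ABC)=h(ABCS)=\Omega$, and likewise $h(ABD)=\Omega$. Also $h(CDS)=w_S+g(cd)=\Omega$. Hence $h$ solves $\Net_{3,3}$ at $w$. The last assertion follows from Lemma~\ref{lem:central}.
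\end{IEEEproof}

The theorem lets linear functions of the rates control information quantities of $g$. Define
\begin{align*}
\Lambda(w)&=3w_B+2w_C+2w_D-2w_A-5w_S-3w_T,\\
\Delta(w)&=6w_B+2w_C+2w_D-2w_A-8w_S-4w_T,\\
\Theta(w)&=w_C+w_D-2w_S-w_T .
\end{align*}

\begin{corollary}\label{cor:forms}
If $g$ supports $w$, then $\Ing(g)\le\Lambda(w)$, $\delta(g)\le\Delta(w)$, and $I_g(c;d|a)\le\Theta(w)$.
\end{corollary}
\begin{IEEEproof}
Use \eqref{eq:ing} and the expansions
\begin{align*}
\delta(g)&=4g(ab)+g(ac)+g(ad)+g(bc)+g(bd)-2g(a)-2g(b)-2g(abc)-2g(abd),\\
I_g(c;d|a)&=g(ac)+g(ad)-g(a)-g(acd).
\end{align*}
Every positive term is a $g(P)$ with $P\in\Pc$, and is at most $w(P)-w_S$. Among the negative terms, $g(a)$ and $g(b)$ are at least $w_A$, and the others equal $w_A+w_T$. Substituting gives the three bounds.
\end{IEEEproof}

\section{Rate Region Results for the Network of Size Six}\label{sec:results}

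We now prove the four parts of Theorem~\ref{thm:main}. Throughout this section the network is $\Net_{3,3}$.

\subsection{The Shannon Outer Bound and Linear Codes}

For $0\le\sigma\le1/2$, put $w^\sigma=(1,\sigma,1;\,1,1,1)$. Let $g_\sigma$ take the value $1$ on singletons, $2-\sigma$ on the pairs in $\Pc$, and $2$ on $cd$ and on all larger sets. Then $g_\sigma$ supports $w^\sigma$. It is a polymatroid, since for distinct $i,j,k,l$ we have
\[
I(i;j)\ge0,\qquad I(i;j|k)\ge1-2\sigma,\qquad I(i;j|kl)\ge0,\qquad g_\sigma(i|jkl)=0 .
\]

\begin{lemma}\label{lem:minmax}
Let $\sigma_0=2/(3\log3)=0.4206\ldots$. Then $g_{\sigma_0}\in\AEnt_4$.
\end{lemma}
\begin{IEEEproof}
Let $c,d$ be independent fair bits, and let $a=\min(c,d)$ and $b=\max(c,d)$. Put $\kappa=\frac34\log3>1$. The entropy function $f$ of these variables has $f(a)=f(b)=2-\kappa$, $f(c)=f(d)=1$, and $f(P)=3/2$ for $P\in\Pc$. Since $a+b=c+d$, it equals $2$ on $cd$ and on all larger sets. Hence $f+(\kappa-1)(r_{abc}+r_{abd})$ takes the values $\kappa$ on singletons, $2\kappa-\frac12$ on $\Pc$, and $2\kappa$ on the other nonempty sets. This function is $\kappa g_{\sigma_0}$.
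\end{IEEEproof}

The converse is stated under hypotheses weak enough for reuse in \S\ref{sec:sizes}.

\begin{lemma}\label{lem:conv}
Suppose that a polymatroid $g$ satisfies
\begin{equation}\label{eq:G}
\begin{gathered}
g(ab),\,g(ad),\,g(bd)\le2-\sigma,\qquad g(c|a),\,g(c|b)\le1-\sigma,\\
g(a),\,g(b)\le1\le g(c),\qquad g(cd),\,g(abc),\,g(abd)\ge2 .
\end{gathered}
\end{equation}
If $\Ing(g)\ge0$, then $\sigma\le2/5$. If $g\in\AEnt_4$, then $\sigma\le5/11$.
\end{lemma}
\begin{IEEEproof}
We have
\[
\Ing(g)=g(ab)+g(ad)+g(bd)+g(c|a)+g(c|b)-g(cd)-g(abc)-g(abd)\le2-5\sigma .
\]
The other three terms of (I2) sum to
\[
2g(ab)+2g(c|a)+2g(c|b)+g(a)+g(b)-g(c)-3g(abc)\le3-6\sigma .
\]
Thus (I2) gives $5-11\sigma\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
Any $g$ supporting $w^\sigma$ has $g(a)=g(b)=1$ and $g(c)\ge g(cd)-g(d)\ge1$. Together with \eqref{eq:F1} and \eqref{eq:F3}, this gives \eqref{eq:G}. Theorem~\ref{thm:region} and Lemmas~\ref{lem:minmax} and \ref{lem:conv} now yield
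\begin{equation}\label{eq:sep}
w^{1/2}\in\Reg_o\setminus\Reg_c,\qquad w^{\sigma_0}\in\Reg_c\setminus\Reg_{\Ing},
\end{equation}
because $1/2>5/11$ and $\sigma_0>2/5$. Part 2 follows by \eqref{eq:lining}.
\end{IEEEproof}

\subsection{Necessity of the Closure}

Kaced and Romashchenko \cite{KR} used a configuration of a line, two points, and a parabola to show that (I3) fails on $\AEnt_4$. We adjust their example so that it supports a rate vector with $\Theta=0$ and $\Lambda<0$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 3]
Let $w=(79,41,48;\,82,65,65)$. Then $\Theta(w)=0$ and $\Lambda(w)=-1$.

Suppose that $w\in\Reg_*$. By Theorem~\ref{thm:region}, it is supported by a positive combination $g$ of entropy functions. Corollary~\ref{cor:forms} gives $I_g(c;d|a)=0$, and \eqref{eq:F1} gives $g(a|cd)=0$. Both quantities are nonnegative on entropy functions, so both vanish on every summand. Applying (I3) to each summand gives $0\le\Ing(g)\le\Lambda(w)=-1$, a contradiction.

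It remains to show that $w\in\Reg_c$. Work over $\mathbb F_8$. Choose independently and uniformly a polynomial $a(x)$ of degree at most one, elements $x_c,x_d$, and a nonzero element $\lambda$. Put
\[
b(x)=a(x)+\lambda(x-x_c)(x-x_d),\qquad c=(x_c,a(x_c)),\qquad d=(x_d,a(x_d)).
\]
The total entropy is $12+\log7$, and each of $abc$, $abd$, and $bcd$ determines everything. The quadratic $b$ is uniform and independent of $(x_c,x_d)$, and both points lie on its graph. The pair $ab$ determines everything except the order of the two roots of $b-a$, which are distinct with probability $7/8$. The pair $cd$ determines $a$ unless $x_c=x_d$, in which case three bits of $a$ remain unknown. These observations give the first row of Table~\ref{tab:kr}, in which $f_0$ is eight times the entropy function.

\begin{table}[h]
\caption{Construction of an almost entropic function supporting $(79,41,48;\,82,65,65)$. Here $\ell=8\log7$.}\label{tab:kr}
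\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|c|c|}\hline
 & $a$ & $b$ & $c,d$ & $ab$ & $ac,ad$ & $bc,bd$ & $cd$ & $acd$ & $abc,abd,bcd,abcd$\\\hline
$f_0$ & 48 & $48+\ell$ & 48 & $89+\ell$ & 72 & $72+\ell$ & 93 & 96 & $96+\ell$\\
$f_1$ & 48 & 48 & 48 & 89 & 72 & 72 & 93 & 96 & 96\\
$f_2$ & 45 & 48 & 48 & 86 & 69 & 72 & 93 & 93 & 93\\
$g$ & 79 & 82 & 65 & 120 & 103 & 106 & 127 & 127 & 127\\\hline
\end{tabular}
\end{table}

Let $f_1$ be the tight part of $f_0$. Extend $f_1$ by Lemma~\ref{lem:ops}.1 with $J=\{a\}$ and $t=3$, and contract the new element. The result is $f_2(V)=\min\{f_1(Va)-3,\,f_1(V)\}$. Finally, put $g=f_2+17(r_{abc}+r_{abd})$. Each step stays in $\AEnt_4$.

The last row of the table satisfies \eqref{eq:F1}, since $127=79+48$, and it satisfies \eqref{eq:F2}. It satisfies \eqref{eq:F3} because
\[
41+120=79+82,\qquad 41+103=79+65,\qquad 41+106=82+65 .
\]
So $g$ supports $w$, and $w\in\Reg_c$.
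\end{IEEEproof}

\begin{remark}
The codes in the Appendix have zero error, so for this network $\Reg_*$ is dense in $\Reg_c$. Part 3 says that $\Reg_*$ misses boundary points. It does not separate zero-error from vanishing-error capacity.
\end{remark}

\subsection{The Rate Region Is Not Semialgebraic}

The next lemma uses the Ruzsa--Szemer\'edi distributions of Csirmaz \cite[\S5]{Csirmaz26}, with one extra bit added so that \eqref{eq:F1} holds. The comparison of growth rates after it follows his argument for $\AEnt_4$.

\begin{lemma}\label{lem:rs}
For every $\epsilon>0$ there is $w\in\Reg_c$ with $\Lambda(w)<0$ and $\Delta(w)\le\epsilon|\Lambda(w)|$.
\end{lemma}
\begin{IEEEproof}
Let $m$ be large and odd. By Behrend's construction \cite{Behrend}, there is a set $Q\subseteq\mathbb Z_m$ of size $r$, with $\log(m/r)=O(\sqrt{\log m})$, in which $s'+s''=2s$ holds only for $s'=s''=s$. Choose independently and uniformly $u\in\mathbb Z_m$, $s\in Q$, a word $x\in\{0,1\}^{\mathbb Z_m}$, and a bit $y$. Put $i=u-s$ and $j=u+s$. Then $(i+Q)\cap(j-Q)=\{u\}$. Let $a=x$, let $b$ be $x$ with bit $u$ flipped, and let
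\[
c=\bigl(i,\ (x_v)_{v\notin i+Q},\ y\bigr),\qquad d=\bigl(j,\ (x_v)_{v\notin j-Q},\ x_u\oplus y\bigr).
\]

Let $g$ be the entropy function of these variables. Each of $a$ and $b$ is uniform and independent of $(u,s,y)$. The two words agree on every bit of $x$ listed in the middle components of $c$ and $d$. Consequently,
\begin{gather*}
g(a)=g(b)=m,\qquad g(c)=g(d)=m-r+\log m+1,\qquad g(ab)=m+\log m,\\
g(ac)=g(ad)=g(bc)=g(bd)=m+\log m+1 .
\end{gather*}
Each of $abc$ and $abd$ determines $(u,s,x,y)$. So does $cd$: the pair $(i,j)$ gives $(u,s)$ because $m$ is odd, the middle components give every bit of $x$ except $x_u$, and the last components give $x_u$ and $y$. These three sets therefore have entropy $m+\log(mr)+1$.

For large $m$ we have $r\ge\log m$, and then $g$ supports
\[
w=\bigl(m,\ m-\log m,\ 1+\log(mr);\ m,\ m+1,\ m+1\bigr).
\]
At this point $\Lambda(w)=1-\log m+3\log(m/r)$ and $\Delta(w)=4\log(m/r)$. As $m\to\infty$, the former is eventually negative and $\Delta(w)/|\Lambda(w)|\to0$.
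\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 4]
Let $w\in\Reg_c$ be supported by $g\in\AEnt_4$. We have $I_g(a;b|c)\le g(a)=w_A$, so (I4) and Corollary~\ref{cor:forms} give
\begin{equation}\label{eq:family}
(2^k-1)\Lambda(w)+w_A+k2^{k-1}\Delta(w)\ge0,\qquad k=1,2,\ldots
\end{equation}
For $0<x\le5\sigma_0-2$, define
\[
\phi(x)=\inf\{\Delta(w):\ w\in\Reg_c,\ w_A\le1,\ \Lambda(w)\le-x\}.
\]
This is finite, since $w^{\sigma_0}$ is admissible. Let $k$ be the least integer with $2^kx\ge3$. Then $(2^k-1)x-1\ge1$, $2^{k-1}<3/x$, and $k<\log(6/x)$. Hence \eqref{eq:family} gives
\begin{equation}\label{eq:lower}
\phi(x)\ge\frac{x}{3\log(6/x)} .
\end{equation}
On the other hand, $\Reg_c$ is a cone. Scaling down the vector of Lemma~\ref{lem:rs} shows that $\phi(x)\le\epsilon x$ for all sufficiently small $x$. Thus $\phi(x)/x\to0$ as $x\to0$.

If $\Reg_c$ were semialgebraic, then $\phi$ would be a positive semialgebraic function, by the Tarski--Seidenberg theorem. Such a function is asymptotic to $\gamma x^p$ as $x\to0^+$, for some $\gamma>0$ and some rational $p$ \cite{BCR}. Inequality \eqref{eq:lower} forces $p\le1$, whereas $\phi(x)/x\to0$ forces $p>1$. This is a contradiction.
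\end{IEEEproof}

\section{Results for Other Numbers of Sources and Edges}\label{sec:sizes}

We next ask how the variables may be divided between sources and edges. Table~\ref{tab:nets} defines three more centralized networks, each with a family of rate vectors $w^\sigma$ for $0\le\sigma\le1/2$. They are minimal for the same reasons as $\Net_{3,3}$. The network $\Net_{6,1}$ is a groupcast index coding problem. It is obtained from $\Net_{3,3}$ in the spirit of the reductions in \cite{BKL,EEL}, with one message for each variable.

\begin{table}[h]
\caption{Three further networks. The rates and capacities of $w^\sigma$ are in parentheses.}\label{tab:nets}
\centering
\begin{tabular}{|c|l|l|l|}\hline
 & Sources & Edges & Sinks\\\hline
$\Net_{2,5}$ & $S\ (\sigma)$; $Z\ (2)$ & $A,B,C,D,T\ (1)$ & $AB,\ AC,\ AD,\ BC,\ BD$, each $\to S$;\\
 & & & $ABC,\ ABD,\ CDS,\ AST,\ BST$, each $\to Z$\\\hline
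$\Net_{6,1}$ & $S\ (\sigma)$; & $E\ (3)$ & $ABE,\ ACE,\ ADE,\ BCE,\ BDE$, each $\to S$;\\
 & $A,B,C,D,T\ (1)$ & & $ABCE\to DT$; $ABDE\to CT$; $CDSE\to ABT$;\\
 & & & $ASTE\to BCD$; $BSTE\to ACD$\\\hline
$\Net_{4,2}$ & $S\ (\sigma)$; $D\ (1)$; & $A,B\ (1)$ & $AB,\ AD,\ BD$, each $\to S$; $AC_1S,\ BC_1S$, each $\to C_2$;\\
 & $C_1\ (1-\sigma)$; $C_2\ (\sigma)$ & & $ABC_1C_2\to D$; $ABD\to C_1C_2$\\\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:other}
The separations \eqref{eq:sep} hold for each of $\Net_{2,5}$, $\Net_{6,1}$, and $\Net_{4,2}$.
\end{lemma}
\begin{IEEEproof}
By Lemmas~\ref{lem:central}, \ref{lem:minmax}, and \ref{lem:conv}, it is enough to prove two statements for each network.
\begin{itemize}
\item[(i)] For $\Kc\in\{\AEnt,\Gamma^{\Ing}\}$, a solution $h\in\Kc$ at $w^\sigma$ yields some $g\in\Kc$ satisfying \eqref{eq:G}.
\item[(ii)] For $\Kc\in\{\Gamma,\AEnt\}$, if $g_\sigma\in\Kc$, then there is a solution in $\Kc$ at $w^\sigma$.
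\end{itemize}

\emph{The networks $\Net_{2,5}$ and $\Net_{6,1}$.} For (i), let $f$ be the restriction to $ABCDST$ of $h$ in the first case, and of $h(\cdot|E)$ in the second. In both cases $f(S)\le\sigma$, the other singletons have rank at most one, and each pair in $\Pc$ determines $S$. Each of $ABC$, $ABD$, $CDS$, $AST$, and $BST$ has full rank. The full rank is at least $2+\sigma$; in the second case this is because it equals $5+\sigma-h(E)$. Now
\[
2+\sigma\le f(AST)\le f(A)+f(S)+f(T)\le2+\sigma,
\]
so $A,S,T$ are independent with ranks $1,\sigma,1$. Hence $f$ solves $\Net_{3,3}$ at $w^\sigma$, and \eqref{eq:G} follows as in \S\ref{sec:results}.

For (ii), let $f\in\Kc$ solve $\Net_{3,3}$ at $w^\sigma$, as provided by Theorem~\ref{thm:region}. For $\Net_{2,5}$, adjoin $Z$ by Lemma~\ref{lem:ops}.1, with $J$ the whole ground set and $t=2$. Then $S$ and $Z$ are independent and have full rank together, and each of the five sets of full rank determines $Z$. For $\Net_{6,1}$, apply Lemma~\ref{lem:ops}.2 with $\rho=3$ and with the source rates as weights, calling the new element $E$. The six sources then have joint rank $5+\sigma$, so they are independent and determine $E$. The sinks are satisfied because $h(\cdot|E)=f$.

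\emph{The network $\Net_{4,2}$.} For (i), let $g$ be $h(\cdot|S)$ evaluated at $a=A$, $b=B$, $c=C_1C_2$, and $d=D$. The sinks demanding $S$ give $g(ab),g(ad),g(bd)\le2-\sigma$. Those demanding $C_2$ give $g(c|a),g(c|b)\le h(C_1)=1-\sigma$. Source independence gives $g(c)=1$ and $g(cd)=2$, the last two sinks give $g(abc)=g(abd)=2$, and the capacities give $g(a),g(b)\le1$.

For (ii), extend $g_\sigma$ twice by Lemma~\ref{lem:ops}.1 with $J=\{c\}$, adjoining $c_1$ with $t=1-\sigma$ and then $c_2$ with $t=\sigma$. In the resulting function $f$, the pair $c_1c_2$ and the element $c$ determine each other. Moreover, $f(ac_1)=2-\sigma=f(ac)$ and $f(bc_1)=2-\sigma=f(bc)$. Delete $c$, and apply Lemma~\ref{lem:ops}.2 with $\rho=\sigma$ and with the rates in Table~\ref{tab:nets} as weights, calling the new element $S$. The four sources have joint rank $2+\sigma$, which is both the full rank and the sum of their rates. For $P\in\{AB,AD,BD\}$ we have $h(P)=2=h(PS)$. The sinks demanding $C_2$ are satisfied because $h(\cdot|S)=f$. Finally, $h(ABC_1C_2)=h(ABD)=\min\{3,2+\sigma\}$ is the full rank.
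\end{IEEEproof}

\begin{theorem}\label{thm:sizes}
Let $K,L\ge1$ with $(K,L)\notin\{(2,4),(5,1)\}$. The following are equivalent.
\begin{enumerate}
\item $\Reg_c=\Reg_o$ for every minimal $(K,L)$ network.
\item $\Reg_c=\Reg_{\rm linear}$ for every minimal $(K,L)$ network.
\item $K=1$ or $K+L\le5$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
That 3) implies 1) and 2) is known. For $K+L\le5$ it is Theorem~\ref{thm:lww}. For $K=1$, the region $\Reg_o$ lies in the rational cone defined by the cut-set bounds. Replace each hyperedge by an edge into a relay with unconstrained outgoing links. The linear multicast theorem \cite{LYC} then achieves every integer point of that cone, so $\Reg_o\subseteq\Reg_{\rm linear}$.

If 3) fails, then $(K,L)$ is coordinatewise at least one of $(3,3)$, $(4,2)$, $(2,5)$, and $(6,1)$. Start from the corresponding network, and fix one of its edges $U$. Add the required number of edges at the intermediate node. Give each of them capacity $\sigma$ and a new sink that reads only that edge and demands $S$. Add the required sources $Z_1,\ldots,Z_p$, with rate zero, as inputs of the intermediate node. For each $i$, add a sink that demands $Z_i$ and reads $U$ and all $Z_j$ with $j\ne i$.

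The enlarged network is centralized. It is also minimal: the only new inclusions between sink inputs arise when $p=1$, and no old sink reads or demands $Z_1$. A solution of the original network at $w^\sigma$ extends to the enlarged one by making the new edges parallel to $S$ and giving the new sources rank zero. Conversely, a solution of the enlarged network restricts to one of the original. So \eqref{eq:sep} persists, and both 1) and 2) fail.
\end{IEEEproof}

\section{Conclusions and Future Work}\label{sec:conc}

One network with three sources and three edges has a rate region that needs non-Shannon inequalities, needs nonlinear codes, needs the closure in the entropic formula, and is not semialgebraic. These proofs use no computer. The statement that six is the least such size also relies on the computation in \cite{LWW}, which we have not repeated. It follows that no fixed finite list of information inequalities, and no fixed finite list of codes, can extend that computation to all networks of size six.

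Three questions remain: I) whether the Shannon bound is tight, and whether linear codes suffice, for all $(2,4)$ networks and for all groupcast index coding problems with five messages; II) for which other small pairs $(K,L)$ parts 3 and 4 of Theorem~\ref{thm:main} occur; and III) the exact value of the largest $\sigma$ with $w^\sigma\in\Reg_c(\Net_{3,3})$, which we have placed between $2/(3\log3)$ and $5/11$.

\appendix[Proof of Lemma~\ref{lem:central}]

Theorem~\ref{thm:lww} gives $\Reg_c\subseteq\Reg_{\AEnt}$. For the other inclusion, let $h\in\AEnt_N$ solve $\Net$ at $w$, and fix $\epsilon>0$. Choose a finite-valued random vector with rational probabilities whose entropies are within $\epsilon/2$ of $h$. Let $n$ be a large multiple of their common denominator.

Let $\Tc$ be the set of $n\times N$ arrays whose rows have exactly this empirical distribution, and let $\Tc_V$ be its projection onto the columns in $V$. The usual estimate for type classes gives
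\[
\bigl|\log|\Tc_V|-nh(V)\bigr|\le n\epsilon\qquad\text{for all }V .
\]
Row permutations act transitively on $\Tc$, so all fibres of a projection $\Tc_{VW}\to\Tc_V$ have the same size. For a sink $t$, the fibres of $\Tc_{\In(t)\beta(t)}\to\Tc_{\In(t)}$ therefore have at most $2^{2n\epsilon}$ elements. Number the elements of each such fibre.

Take $\Tc_s$ as the message set of source $s$, and identify it with a cyclic group. By source independence, $\Tc_{\mathcal S}$ has density $p\ge2^{-n(K+1)\epsilon}$ in $G=\prod_s\Tc_s$. If $M$ translates of $\Tc_{\mathcal S}$ are chosen independently and uniformly, the expected number of uncovered points is at most $|G|e^{-pM}$. Since $\log|G|=O(n)$, for large $n$ there are $z_1,\ldots,z_M$, with $M\le2^{n(K+2)\epsilon}$, such that the sets $\Tc_{\mathcal S}+z_j$ cover $G$.

Given messages $y\in G$, the intermediate node picks $j$ and $x\in\Tc$ with $y=x_{\mathcal S}+z_j$. On edge $e$ it sends $x_e$, the index $j$, and, for every sink $t$, the number of $x_{\In(t)\beta(t)}$ in its fibre. Each sink reads some edge and so learns $j$. It subtracts the appropriate coordinates of $z_j$ from the sources that it reads, which gives it all of $x_{\In(t)}$. The fibre number then identifies $x_{\beta(t)}$, and adding $z_j$ recovers the demanded messages without error.

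Source $s$ has rate at least $w_s-\epsilon$. Edge $e$ has rate at most $w_e+(K+3+2\tau)\epsilon$, where $\tau$ is the number of sinks. Repeating the code gives all large block lengths. Since $\epsilon$ is arbitrary and $\Reg_c$ is closed, $w\in\Reg_c$.\hfill$\blacksquare$

\end{document}
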